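# Sharing the Surplus of Federated Linear Regression When Neither Data nor Identities Can Be Verified

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated learning platform sees no raw data, so it cannot check how much data a participant holds. We ask which divisions of the learning surplus survive when any coalition may split, merge, withhold, copy or invent data under any number of identities. We study the Gaussian linear model with arbitrary private designs. Agents are risk neutral and submit sealed reports, the platform holds two unbiased validation estimates, payments may be negative, and gains are measured under a diffuse prior.

Every manipulation-proof division must price information linearly. A smooth price rule can be implemented by translation-invariant quadratic payments if and only if each coalition's share is convex in the covariance of its own estimate. As a consequence, an explicit one-round mechanism divides the entire expected surplus by statistical leverage for newsvendor, mean–variance portfolio and other objectives, even when datasets are complements.

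For a fixed prize, the payments add up to the prize whenever the reports determine a model. If there are at least two agents and each can estimate the model alone, every equilibrium recovers the pooled estimator. For identical agents with isotropic Gaussian training and validation data, no translation-invariant manipulation-proof division of the prize has smaller payment variance.

## 1. Introduction

Firms that train a model together must agree on how to divide the benefit. Qi and Zhu (2024) show that this choice also affects training. Under the Shapley value, agents spread their samples over fake identities, which slows federated learning (FL). Paying marginal contributions removes that incentive for concave learning curves, but leaves part of the surplus undistributed. They ask whether a fair and robust division exists when datasets are complements, and how concrete business objectives change the picture.

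Their agents can rearrange samples but cannot misstate them. An FL platform has no direct way to enforce this restriction. An agent that can open a second account can also send the same update twice, or claim ten times its sample size.

Measuring contributions on a validation set does not by itself help. Suppose an agent uses two accounts, adding a large vector to one update and subtracting it from the other. The pooled model is unchanged, yet deleting either account ruins it. Under squared validation loss, both marginal contributions can be made arbitrarily large.

We therefore remove verification of the agents' reports altogether and ask three questions. *(1) Which divisions of the surplus withstand arbitrary reports by arbitrary coalitions? (2) Do the objectives of operations problems admit such a division? (3) What does this protection cost?*

### 1.1 Main Contributions and Outline

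We answer these questions for Gaussian linear regression, the statistical model in both of Qi and Zhu's operations experiments. The answers assume risk-neutral agents, sealed reports, hidden validation data and enforceable negative payments. Incentives are exact in the limit of a diffuse prior. Under a proper Gaussian prior, a coalition earns at most what it would earn if the prior were additional data of its own.

The simplest case shows the idea. Let identity $i$ report an information matrix $\hat A_i$ and a local estimate $\hat\theta_i\in\mathbb R^d$. Let $\hat A=\sum_i\hat A_i$, let $\hat\theta$ be the information-weighted average of the estimates, and let $Z$ be a validation estimate. To divide a prize $B$, pay

$$
\frac Bd\Big[\operatorname{tr}(\hat A_i\hat A^{-1})+(\hat\theta_i-\hat\theta)^\top\hat A_i(Z-\hat\theta)\Big].
$$

The first term rewards claimed information. The second is a zero-sum bet on the direction of the model's error. An honest agent's expected payment turns out to be $B/d$ times the model's mean squared error on that agent's design. Since the total is fixed, the other agents can raise their combined payment only by improving the model.

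Our main result, Theorem 4.2, extends this construction to surpluses that depend on the data. It characterizes the smooth allocations that quadratic payments can implement. Theorem 4.3 shows that leverage shares qualify whenever the square root of a smooth surplus is convex in the pooled covariance. This condition allows complementary datasets, and Corollary 4.4 verifies it for several business objectives.

Section 3 gives the framework, and Section 4 contains the results above and the equilibrium analysis. Section 5 determines the least payment risk in the symmetric prize problem and shows that negative payments are needed there. Section 6 extends the prize mechanism asymptotically to regular parametric models. Proofs are in the appendices.

## 2. Literature Review

**Cooperative Games with Fake Identities.** Agarwal et al. (2019) obtain robustness to replication by discounting Shapley payments, at the expense of budget balance. Mazorra and Della Penna (2023) show that a symmetric Sybil-proof rule on $K$-player monotone games distributes at most a fraction $K/2^{K-1}$ of the worth in the worst case. Burnat and Davidson (2026) obtain false-name-proofness when manipulations leave a clustering of the submitted data unchanged. Qi and Zhu (2024) note that proportional sharing is neutral to splitting when counts are trusted.

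We use neither trusted counts nor provenance. We use the fact that genuine datasets have independent errors, which a characteristic function does not record.

**Truthful Data Sharing.** Chen et al. (2020) and Chen et al. (2023) deter fabrication by comparing agents' submissions. Chen et al. (2025) give a budget-balanced market for normal mean estimation with a known set of contributors, and also allow negative payments. Sim et al. (2026) combine semivalues with a validation log score, assuming that agents cannot profit from multiple identities. To our knowledge, earlier published mechanisms do not distribute the full surplus while resisting fabrication, unlimited identities and collusion together.

**Elicitation and Division Rules.** Several of our ingredients are classical.

- Truthful payments are tangents to convex functions (Savage 1971), and bets can exploit correlated information (Crémer and McLean 1988). Frongillo et al. (2015) elicit sample sizes for aggregation.
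- Self-financed bets appear in Lambert et al. (2008). Our bet is the trading profit in a market cleared by linear demand schedules, as in Kyle (1989).
- The audit in Section 4 rests on the information matrix equality used by White (1982). The identity for honest payments is the covariance calculation behind Mallows (1973).
- Immunity to merging and splitting is known to force proportional-type rules in claims problems (Ju et al. 2007). Theorem 4.2(i) adapts that reasoning.
- Leverage has been proposed as a measure of data value by Mendoza-Smith (2025).

Our contribution is a payment rule that acts as a tangent for every set of identities at once, together with the characterization and optimality results that follow from it.

## 3. The Collaborative Learning Framework Without Verification

### 3.1 Agent

The parameter $\theta\in\mathbb R^d$ is unknown. Agent $k\in\{1,\dots,K\}$ observes $y_k=X_k\theta+\varepsilon_k$, where the $\varepsilon_k\sim N(0,\sigma_k^2I)$ are independent. The agent knows $X_k$ and $\sigma_k$. Its data are summarized by

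$$
A_k=X_k^\top X_k/\sigma_k^2,\qquad b_k=X_k^\top y_k/\sigma_k^2\sim N(A_k\theta,A_k).
$$

A *profile* is any finite list of positive semidefinite matrices $A_k$ with $A=\sum_kA_k\succ0$. Individual matrices may be singular or zero. For a set $T$, the subscript $T$ denotes a sum over its members.

An *identity* submits a report $(\hat A_i,\hat b_i)$ with $\hat A_i\succeq0$ and $\hat b_i\in\mathbb R^d$. An *honest* agent submits the single report $(A_k,b_k)$.

A *strategy* of a coalition $T$ is any randomized map from its members' data to a finite, possibly empty, list of reports. It may depend on the whole profile. Reports are sealed, so it cannot depend on the other agents' observations. A coalition maximizes the expected total payment to its identities.

### 3.2 Platform

The platform knows neither $K$ nor the profile, and it cannot tell who controls an identity. It holds hidden validation estimates $Z=\theta+\zeta$ and $Z'=\theta+\zeta'$. The errors are centered, have finite variance, and are independent of each other, of $\theta$ and of the agents' data. Least-squares estimates from two holdout sets are an example. Our mechanisms do not need to know their accuracy.

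A *mechanism* assigns a real payment $\phi_i$ to each identity as a measurable function of the reports and $(Z,Z')$. It is anonymous: permuting the reports permutes the payments.

A mechanism is *translation invariant* if payments are unchanged when each $\hat b_i$ is replaced by $\hat b_i+\hat A_it$ and $(Z,Z')$ by $(Z+t,Z'+t)$. It is *quadratic* if it is translation invariant and, for each fixed list of reported matrices, its payments are polynomials of degree at most two in the reported vectors and $(Z,Z')$. The dependence on the matrices is unrestricted.

The *surplus* is a function $v(A)\ge0$ on positive definite matrices, nondecreasing in the semidefinite order. An *allocation* of $v$ assigns to each profile numbers $s_k$ with $\sum_ks_k=v(A)$.

Write $\mathbb E_\theta$ for expectation at a fixed parameter and $\mathbb E_p$ for expectation when $\theta\sim N(0,I/p)$. We consider strategies under which payments are integrable, also after any agents switch to honest reporting.

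**Definition 3.1 (Implementation).** A mechanism *implements* an allocation $s$ if the following hold for every profile.

1. If all agents are honest, then $\mathbb E_\theta\phi_k=s_k$ for all $k$ and $\theta$.
2. (*Manipulation-proofness.*) If a coalition $T$ uses any strategy and the others are honest, its total payment satisfies $\limsup_{p\downarrow0}\mathbb E_p\phi_T\le s_T$.

The second condition implies $\inf_\theta\mathbb E_\theta\phi_T\le s_T$, the worst-case criterion used by Chen et al. (2025). We do not require the bound at each $\theta$, since a fabricator who happens to guess $\theta$ can imitate any well-informed agent. Taking $T$ to be all agents shows that no behavior raises the platform's expected outlay above $v(A)$ in the diffuse limit.

### 3.3 Federated Learning Algorithm

The platform forms $\hat A=\sum_i\hat A_i$ and $\hat b=\sum_i\hat b_i$, and outputs $\hat\theta=\hat A^{-1}\hat b$. With honest reports this is the pooled estimator $\theta^\circ=A^{-1}b$, whose covariance is $A^{-1}$. If $\hat A$ is singular, our mechanisms pay nothing.

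## 4. Mechanisms and Participation Equilibrium

### 4.1 The Tangent Mechanism

A *price rule* for $v$ is a matrix function $M(A)\succeq0$ with $\operatorname{tr}(AM(A))=v(A)$. It defines the allocation

$$
s_k=\operatorname{tr}(A_kM(A)).\tag{1}
$$

To pay this allocation without trusting the reports, the platform audits each claim. Put

$$
g=\hat b-\hat AZ,\qquad g_i'=\hat b_i-\hat A_iZ',\qquad
\Delta_i=\hat A_i-\tfrac12\big(g_i'g^\top+g\,g_i'^\top\big),\qquad \Delta=\sum_i\Delta_i .
$$

The matrix $\Delta_i$ compares an identity's claimed information with the product of its own error and the pooled error. For an honest identity it has mean zero, whatever the others report.

**Definition 4.1 (Tangent Mechanism).** For a continuously differentiable price rule with derivative $DM$, pay

$$
\phi_i=\operatorname{tr}\big((\hat A_i+\Delta_i)M(\hat A)\big)+\operatorname{tr}\big(\hat A_i\,DM(\hat A)[\Delta]\big).\tag{2}
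$$

This is the first-order expansion of (1) at the claims, in the direction of the audits. The mechanism is quadratic. Given the totals, $\phi_i$ is linear in $(\hat A_i,\hat b_i)$, so any set of identities is paid as though it had submitted the sum of its reports. The payments add up to $v(\hat A)+Dv(\hat A)[\Delta]$.

### 4.2 Which Allocations Can Be Implemented

**Theorem 4.2 (Characterization).** *Let $s$ be an allocation of $v$.*

*(i) If any mechanism implements $s$, then $s$ has the form (1) for a price rule $M$.*

*(ii) If a quadratic mechanism implements $s$, then for every $A_0\succeq0$ the function*

$$
f_{A_0}(S)=\operatorname{tr}\big(S^{-1}M(S^{-1}+A_0)\big)\tag{3}
$$

*is convex on $S\succ0$.*

*(iii) Conversely, let $M$ be a continuously differentiable price rule for which all the functions (3) are convex. Then the tangent mechanism implements (1). Moreover, under a Gaussian prior with any mean and precision $P\succ0$, every strategy of a coalition $T$ against honest agents satisfies*

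$$
\mathbb E\,\phi_T\le\operatorname{tr}\big((A_T+P)M(A+P)\big).\tag{4}
$$

The function (3) is the share of a coalition whose own estimate has covariance $S$, when the others hold information $A_0$. Thus one convexity condition covers splitting, merging, withholding, replication, fabrication and all their combinations.

Part (i) settles the case of identically designed data. If $A_k=m_k\Sigma$, every implementable allocation is proportional to the sample sizes $m_k$. Wherever the Shapley value differs from proportional sharing, no manipulation-proof mechanism can pay it.

### 4.3 Leverage Shares and Business Objectives

The *leverage share* of agent $k$ is

$$
\lambda_k=\operatorname{tr}(A_kA^{-1})/d .
$$

These shares sum to one, and they equal $m_k/\sum_jm_j$ for identically designed data. They are the only fractions of the form (1) that do not depend on the coordinates chosen for $\theta$. Indeed, in coordinates with $A=I$, invariance under rotations forces $M$ to be a multiple of $I$.

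The corresponding price rule is $M(A)=v(A)A^{-1}/d$. Substituting it into (2) gives the *leverage mechanism*

$$
\phi_i=\frac{\operatorname{tr}(\hat A_i\hat A^{-1})}{d}\Big(v(\hat A)+Dv(\hat A)[\Delta]\Big)+\frac{v(\hat A)}{d}\,(\hat b_i-\hat A_i\hat\theta)^\top(Z-\hat\theta).\tag{5}
$$

**Theorem 4.3 (Division of the Entire Surplus).** *Suppose $v$ is continuously differentiable and $C\mapsto\sqrt{v(C^{-1})}$ is convex on $C\succ0$. Then the leverage mechanism implements $s_k=\lambda_kv(A)$.*

A hypothesis of this kind is needed. By Theorem 4.2(ii) with $A_0=0$, no quadratic mechanism implements any allocation of $v$ unless $C\mapsto v(C^{-1})$ is convex.

In the next result, $\Lambda\succ0$ is information that the user of the model already holds privately. Appendix A derives the portfolio and newsvendor formulas.

**Corollary 4.4.** *Theorem 4.3 applies to the following surpluses, and to their finite sums and products.*

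1. *A fixed prize $v=B>0$.*
2. *A performance guarantee. With $v^*,c>0$ and $\epsilon=c\sqrt{\operatorname{tr}A^{-1}}$, let $v=v^*-\epsilon$ when $\epsilon\le v^*/2$, and $v=(v^*)^2/(4\epsilon)$ otherwise.*
3. *The reduction in a quadratic loss, $v=\operatorname{tr}\big(Q[\Lambda^{-1}-(\Lambda+A)^{-1}]\big)$ with $Q\succeq0$. This includes unconstrained mean–variance portfolio choice.*
4. *The reduction in newsvendor cost,*
$$
v=\kappa\,\mathbb E_x\Big[\sqrt{\sigma^2+x^\top\Lambda^{-1}x}-\sqrt{\sigma^2+x^\top(\Lambda+A)^{-1}x}\Big],
$$
*with $\kappa,\sigma>0$ and $\mathbb E\|x\|^2<\infty$.*
5. *The information gain $v=\tfrac12\log\det(I+\Lambda^{-1}A)$.*

For $A=n\Sigma$, item 2 is Qi and Zhu's guaranteed value $v^*-c'/\sqrt n$, on the range where at least half of $v^*$ is attained.

Item 3 includes complementary data. Take $\Lambda=\operatorname{diag}(1,1/4)$ and $Q=\operatorname{diag}(1,0)$, and let two agents observe $\theta_1+\theta_2$ and $\theta_1-\theta_2$ with unit noise. The formula values each dataset at $1/6$ and the pair at $2/3$. Each agent receives $1/3$ in expectation.

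The leverage allocation is anonymous, efficient and additive in $v$, and it gives nothing to an agent with no information. It can reward information that is irrelevant to $v$, so it does not satisfy all the Shapley axioms.

### 4.4 Equilibria Under a Fixed Prize

For $v=B$, the mechanism needs only one validation estimate:

$$
\phi_i=\frac Bd\Big[\operatorname{tr}(\hat A_i\hat A^{-1})+(\hat b_i-\hat A_i\hat\theta)^\top(Z-\hat\theta)\Big].\tag{6}
$$

These payments add up to $B$ in every realization with $\hat A\succ0$.

Call a list of individual strategies an *equilibrium* if no agent has a deviation whose gain under $\mathbb E_p$ has a positive upper limit as $p\downarrow0$. Honest reporting is an equilibrium by Corollary 4.4. The next theorem shows that all equilibria have the same outcome.

**Theorem 4.5 (Uniqueness of the Equilibrium Outcome).** *Consider mechanism (6), with $K\ge2$ and every $A_k\succ0$.*

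*(i) If agent $k$ is honest, then for every $\theta$ and every joint strategy of the others,*

$$
\mathbb E_\theta\phi_k=\frac Bd\,\mathbb E_\theta\big[(\hat\theta-\theta)^\top A_k(\hat\theta-\theta)\big].
$$

*Consequently $\liminf_{p\downarrow0}\mathbb E_p\phi_k\ge B\lambda_k$.*

*(ii) In every equilibrium, as $p\downarrow0$, the expected payment of agent $k$ tends to $B\lambda_k$, and $\hat\theta-\theta^\circ\to0$ in probability.*

An honest agent therefore secures its share even if everyone else colludes against it.

## 5. Federated Learning Cost and Payment Risk

### 5.1 System Efficiency

Qi and Zhu measure system efficiency as distributed surplus minus the cost of synchronization rounds. In least squares, it is standard that one exchange of sufficient statistics, with $O(d^2)$ numbers per identity, yields the pooled estimator. Mechanism (5) computes all payments from that same exchange and retrains on no subcoalition. Under Theorem 4.3, honest reporting therefore distributes all of $v(A)$ in expectation at the cost of one round. Splitting a report changes neither the model nor the number of rounds.

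### 5.2 The Cost of Not Verifying

The remaining cost is risk, since honest agents must take part in the bets. In the symmetric prize problem we can determine this cost exactly. The comparison includes mechanisms that are not quadratic.

**Theorem 5.1 (Minimum Payment Variance).** *Suppose the platform's only validation statistic is $Z\sim N(\theta,I/n_{\rm val})$. Let a translation-invariant mechanism implement some allocation of a fixed prize $B$. With $K\ge2$ honest agents and $A_k=mI$ for all $k$,*

$$
\operatorname{Var}(\phi_k)\ \ge\ \frac{B^2}{K^2}\cdot\frac{K-1}{d}\Big(1+\frac{Km}{n_{\rm val}}\Big).
$$

*Equality holds if and only if, at this profile, the payment coincides almost surely with (6).*

The proof considers an agent whose fake identities have slightly correlated errors. Deterring all such deviations determines the projection of each payment onto the inner products of the errors, and (6) consists of exactly that projection.

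Letting $n_{\rm val}\downarrow0$ shows that no such mechanism has finite variance without validation data. In the other direction, Chebyshev's inequality bounds the probability that (6) charges an honest agent by $(K-1)(1+Km/n_{\rm val})/d$. For fixed information ratios, this bound falls as the dimension grows. Charges cannot be eliminated, however.

**Proposition 5.2 (Negative Payments Are Necessary).** *Suppose a mechanism makes nonnegative payments that add up to $B$ whenever $\hat A\succ0$. Let $K\ge2$ and $A_k=mI$. For every $\delta>0$, one agent has a strategy that earns at least $(1-\delta)B$ in expectation against honest agents, at every $\theta$.*

## 6. Extensions

Mechanism (6) also applies outside the linear model. Each agent reports an efficient local estimator, weighted by an estimate of its Fisher information. Fix $\theta_0$, let $n$ index the amount of data, and put $\theta_{n,h}=\theta_0+h/\sqrt n$.

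**Assumption 6.1.** The agents' datasets and $Z$ are independent given the parameter. The following hold, with all limits taken under $\theta_{n,h}$ for each fixed $h$.

1. Agent $k$'s data are locally asymptotically normal at $\theta_0$, with rate $\sqrt n$ and information $J_k\succ0$.
2. Its honest report is $(nJ_{k,n},\,nJ_{k,n}\tilde\theta_{k,n})$. Here $J_{k,n}\to J_k$ in probability, with eigenvalues in a fixed compact subset of $(0,\infty)$. Also $\sqrt n(\tilde\theta_{k,n}-\theta_{n,h})$ converges in law to $N(0,J_k^{-1})$ and has uniformly integrable squared norm.
3. The bias of $Z$ is $o(n^{-1/2})$.

**Theorem 6.2 (Regular Parametric Models).** *Under Assumption 6.1, let $J=\sum_kJ_k$ and use mechanism (6). If all agents are honest, agent $k$'s expected payment tends to $B\operatorname{tr}(J_kJ^{-1})/d$. For every coalition $T$ facing honest agents, every sequence of its strategies and every $\delta>0$, there is a finite set $H\subset\mathbb R^d$ with*

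$$
\limsup_{n\to\infty}\ \min_{h\in H}\ \mathbb E_{\theta_{n,h}}\phi_T\le B\operatorname{tr}(J_TJ^{-1})/d+\delta .
$$

## 7. Conclusions

In Gaussian linear regression with validation data, a platform can distribute the whole expected surplus of standard business objectives without verifying data or identities. For smooth rules and quadratic payments, feasibility is decided by convexity in the estimation covariance. Diminishing returns across datasets are not required.

The guarantees have limits. They concern equilibrium rather than dominant strategies, and under a proper prior they hold only up to the bound (4). They need sealed reports and enforceable charges, and they ignore the cost of collecting data. It remains open which price rules non-quadratic mechanisms can implement, and how much surplus can be distributed when payments must be nonnegative.

## Appendix A. Examples of Business Objectives

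Combining the user's own information $\Lambda$ with the pooled information $A$ gives an estimate $\tilde\theta\sim N(\theta,V)$ with $V=(\Lambda+A)^{-1}$. Without collaboration, $V=\Lambda^{-1}$.

**Portfolio choice.** Returns have mean $F\theta$ and known covariance $\Omega\succ0$. The investor maximizes $w^\top F\theta-\frac\gamma2w^\top\Omega w$, using $\tilde\theta$ in place of $\theta$. Completing the square shows that the expected loss is $\operatorname{tr}(QV)$ with $Q=F^\top\Omega^{-1}F/(2\gamma)$. This gives item 3 of Corollary 4.4.

**Newsvendor.** Demand at context $x$ is $N(x^\top\theta,\sigma^2)$. The firm orders $x^\top\tilde\theta$ plus the best safety stock. Its forecast error is $N(0,\sigma^2+x^\top Vx)$. By scaling, its expected overage and underage cost is $\kappa\sqrt{\sigma^2+x^\top Vx}$, where $\kappa$ is the optimal cost for a standard normal error. This gives item 4.

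## Appendix B. Proofs for Section 4

We begin with two lemmas. The first shows that one agent can imitate several honest agents with the same total information. A superscript $+$ denotes the pseudoinverse.

**Lemma B.1.** *Let $b_T\sim N(A_T\theta,A_T)$ and $\eta_k\sim N(0,A_k)$, $k\in T$, be independent. Then the vectors $b_k'=\eta_k+A_kA_T^+(b_T-\eta_T)$ are independent, with $b_k'\sim N(A_k\theta,A_k)$.*

*Proof.* The vectors are jointly Gaussian. The range of $A_k$ lies in that of $A_T$, so $\mathbb Eb_k'=A_kA_T^+A_T\theta=A_k\theta$. Also

$$
\operatorname{Cov}(b_k',b_l')=\mathbf 1_{k=l}A_k-2A_kA_T^+A_l+A_kA_T^+(2A_T)A_T^+A_l=\mathbf 1_{k=l}A_k.\qquad\square
$$

**Lemma B.2.** *Use the tangent mechanism. Let the agents outside $T$ be honest, with total information $A_0$. Let the coalition's reports add up to $(Y,y)$, where $Y+A_0\succ0$. Put $\xi=y-Y\theta$ and $U(Y)=\operatorname{tr}(YM(Y+A_0))$. Conditional on $\theta$ and on the coalition's data and randomization,*

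$$
\mathbb E\,\phi_T=U(Y)+DU(Y)[Y-\xi\xi^\top].
$$

*Proof.* Let $\xi_0=\sum_{k\notin T}(b_k-A_k\theta)$. Under the conditioning, $\xi_0$ is centered with covariance $A_0$, and $\hat A=Y+A_0$ is fixed.

The estimates $Z,Z'$ are independent and unbiased. Averaging over them therefore replaces $g$ by $\xi+\xi_0$. It replaces the sum of the $g_i'$ by $\xi$ for the coalition and by $\xi_0$ for the honest agents.

Averaging next over $\xi_0$, the honest agents' audits have total mean $A_0-A_0=0$. Hence $\mathbb E\Delta=\mathbb E\Delta_T=E$, where $E=Y-\xi\xi^\top$. Summing (2) over the coalition's identities gives

$$
\mathbb E\phi_T=\operatorname{tr}(YM(\hat A))+\operatorname{tr}(EM(\hat A))+\operatorname{tr}(Y\,DM(\hat A)[E])=U(Y)+DU(Y)[E].\qquad\square
$$

### B.1 Proof of Theorem 4.2

**Part (i).** Compare a profile with the one in which a nonempty set $T$ is replaced by a single agent with information $A_T$. The coalition can imitate that agent by submitting $(A_T,b_T)$. By Lemma B.1, that agent can imitate the coalition. Manipulation-proofness in both profiles shows that the merged agent's allocation equals $s_T$.

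Fix $A\succ0$. For $0\preceq Y\preceq A$, let $q(Y)$ be the first agent's allocation in the profile $(Y,A-Y)$. In any profile with total $A$ and $K\ge2$, merge all agents other than $k$. Allocations sum to $v(A)$ before and after the merger, so $s_k=q(A_k)$.

Merging the first two agents in $(Y,Y',A-Y-Y')$ now gives

$$
q(Y+Y')=q(Y)+q(Y')\quad\text{whenever }Y,Y'\succeq0,\ Y+Y'\preceq A.
$$

An agent can submit nothing, so $q\ge0$. Thus $t\mapsto q(tY)$ is additive and nondecreasing on $[0,1]$, and hence linear. By scaling, $q$ extends to an additive, positively homogeneous function on the semidefinite cone. By taking differences, it extends to a linear function on symmetric matrices.

So $q(Y)=\operatorname{tr}(YM(A))$ with $M(A)\succeq0$. The profile $(A,0)$ gives $\operatorname{tr}(AM(A))=v(A)$, which also covers $K=1$.

**Part (ii).** Fix $A_0$ and $S'\succ0$. In the profile $(S^{-1},A_0)$, the first agent has the estimate $x=Sb_1\sim N(\theta,S)$. Let it report $(S'^{-1},S'^{-1}x)$.

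By translation invariance, its expected payment does not depend on $\theta$, so take $\theta=0$. The reported matrices do not depend on $S$. The payment is a fixed polynomial of degree at most two in the independent centered vectors $x,b_2,Z,Z'$. Its expectation is therefore an affine function $\ell_{S'}(S)$.

Implementation gives $\ell_{S'}(S)\le f_{A_0}(S)$, with equality at $S=S'$. So $f_{A_0}$ is a supremum of affine functions and is convex.

**Part (iii).** Lemma B.2 with $T=\{k\}$ honest gives $\mathbb E_\theta\phi_k=U(A_k)=s_k$, because then $\mathbb E_\theta\xi\xi^\top=A_k$.

Now fix any $T$, put $A_0=A-A_T$, and write $f=f_{A_0}$, so that $f(S)=U(S^{-1})$. For $E\succeq0$ and $t\ge0$,

$$
f(S+tE)\le v\big((S+tE)^{-1}+A_0\big)\le v(S^{-1}+A_0).
$$

A convex function that is bounded above on a ray is nonincreasing along it. Hence $U$ is nondecreasing, and its gradient is positive semidefinite at every $Y\succ0$.

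The tangent inequality for $f$ at $Y^{-1}$ reads

$$
U(Y)+DU(Y)[Y-YSY]\le U(S^{-1}).\tag{7}
$$

By continuity, (7) and the sign of the gradient also hold for singular $Y\succeq0$ with $Y+A_0\succ0$.

Under the Gaussian prior, condition on the coalition's data and randomization. Its total report $(Y,y)$ is then fixed, and $\theta$ has covariance $S=(A_T+P)^{-1}$. The conditional mean of $\xi\xi^\top$ is therefore at least $YSY$.

If $Y+A_0\succ0$, then Lemma B.2, the sign of the gradient and (7) bound the conditional expected payment by $U(A_T+P)$. If $Y+A_0$ is singular, the payment is zero and the same bound holds. This proves (4). Taking $P=pI$ and $p\downarrow0$ gives manipulation-proofness. $\square$

### B.2 Proof of Theorem 4.3

First we verify (5). For $M(A)=v(A)A^{-1}/d$,

$$
DM(\hat A)[\Delta]=\big(Dv(\hat A)[\Delta]\,\hat A^{-1}-v(\hat A)\hat A^{-1}\Delta\hat A^{-1}\big)/d .
$$

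With $g'=\sum_ig_i'$, we also have

$$
\operatorname{tr}(\Delta_i\hat A^{-1})-\operatorname{tr}(\hat A_i\hat A^{-1}\Delta\hat A^{-1})
=-(g_i'-\hat A_i\hat A^{-1}g')^\top\hat A^{-1}g
=(\hat b_i-\hat A_i\hat\theta)^\top(Z-\hat\theta).
$$

Substitution into (2) gives (5).

It remains to prove that (3) is convex. Put $w(C)=\sqrt{v(C^{-1})}$ and $C(S)=(S^{-1}+A_0)^{-1}$. We have $S^{-1}C(S)=(I+A_0S)^{-1}$, and $A_0S$ has the same eigenvalues as $A_0^{1/2}SA_0^{1/2}$. Thus

$$
f_{A_0}(S)=\frac{w(C(S))^2}{d\,\tau(S)},\qquad
\tau(S)=\frac1{\operatorname{tr}\big[(I+A_0^{1/2}SA_0^{1/2})^{-1}\big]} .
$$

For $R\succ0$, Cauchy–Schwarz gives $1/\operatorname{tr}R^{-1}=\min\{\operatorname{tr}(W^\top RW):\operatorname{tr}W=1\}$. So $\tau$ is positive and concave.

For every vector $a$,

$$
a^\top C(S)a=\min_z\big\{(a-A_0z)^\top S(a-A_0z)+z^\top A_0z\big\}.
$$

Indeed, the objective is convex in $z$ and stationary at $z=C(S)a$, where it takes the stated value. Hence $C(S)$ is concave in the semidefinite order. Since $w$ is convex and nonincreasing, $w(C(S))$ is convex.

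Finally, $(t,\tau)\mapsto t^2/\tau$ is convex on $[0,\infty)\times(0,\infty)$, nondecreasing in $t$ and nonincreasing in $\tau$. So $f_{A_0}$ is convex, and Theorem 4.2(iii) applies. $\square$

### B.3 Proof of Corollary 4.4

Each listed function is nonnegative, nondecreasing and continuously differentiable. We show that it is log-convex in $C=A^{-1}$, counting the zero function as log-convex. This suffices, because the square root of a log-convex function is convex. Log-convexity is preserved by products and, by Hölder's inequality, by sums and integrals.

*Item 1* is immediate.

*Item 2.* Put $t=\operatorname{tr}C$. The function $r(t)=v^*-c\sqrt t$ satisfies $rr''\ge(r')^2$ exactly when $c\sqrt t\le v^*/2$. The second piece is a multiple of $t^{-1/2}$, which is log-convex. The pieces agree in value and derivative where they meet.

*Item 3.* By the Woodbury identity, with $a=\Lambda^{-1}x$,

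$$
t_x(C):=x^\top\big[\Lambda^{-1}-(\Lambda+C^{-1})^{-1}\big]x=a^\top(\Lambda^{-1}+C)^{-1}a .
$$

For $x\ne0$, we have $1/t_x(C)=\min\{z^\top(\Lambda^{-1}+C)z:z^\top a=1\}$. This is positive and concave, so $t_x$ is log-convex. Now write $Q$ as a sum of matrices $xx^\top$.

*Item 4.* With $\rho=\sigma^2+x^\top\Lambda^{-1}x$, the integrand is $\sqrt\rho-\sqrt{\rho-t_x}$. Since $0\le t_x<\rho$, this is a convergent power series in $t_x$ with nonnegative coefficients.

*Item 5.* Diagonalizing $\Lambda^{-1/2}A\Lambda^{-1/2}$ gives

$$
\log\det(I+\Lambda^{-1}A)=\int_1^\infty\operatorname{tr}\big(\Lambda[(t\Lambda)^{-1}-(t\Lambda+A)^{-1}]\big)\,dt .
$$

The integrand has the form in item 3. $\square$

### B.4 Proof of Theorem 4.5

Write $\|z\|_k^2=z^\top A_kz$ and $\xi_k=b_k-A_k\theta$.

**Part (i).** Put $u=\hat\theta-\theta$. Averaging (6) over $Z$ gives

$$
\frac Bd\big[\operatorname{tr}(A_k\hat A^{-1})-\xi_k^\top u+\|u\|_k^2\big].
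$$

Given the others' reports, $u$ equals $\hat A^{-1}\xi_k$ plus a fixed vector. So $\xi_k^\top u$ has conditional mean $\operatorname{tr}(A_k\hat A^{-1})$, which proves the identity.

Under $\mathbb E_p$, the posterior of $\theta$ given all data has mean $\theta_p=(A+pI)^{-1}b$ and covariance $(A+pI)^{-1}$. Hence

$$
\mathbb E_p\phi_k=\frac Bd\Big[\operatorname{tr}\big(A_k(A+pI)^{-1}\big)+\mathbb E_p\|\hat\theta-\theta_p\|_k^2\Big].\tag{8}
$$

The lower bound follows.

**Part (ii).** Fix an equilibrium. Let $\hat\theta^k$ be the output when agent $k$ alone switches to honest reporting. Agent $k$'s equilibrium payoff is at least (8), evaluated at $\hat\theta^k$, minus $o(1)$.

The equilibrium payoffs add up to at most $B$, while the trace terms in (8) add up to $B-o(1)$. Therefore each payoff tends to $B\lambda_k$, and $\mathbb E_p\|\hat\theta^k-\theta_p\|^2\to0$ for every $k$.

Next, $\theta_p-\theta^\circ=-p(A+pI)^{-1}\theta^\circ$ has mean square $O(p)$. So $\mathbb E_p\|\hat\theta^k-\theta^\circ\|^2\to0$.

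Let $(\hat A_{-k},\hat b_{-k})$ be the others' total equilibrium report. Put $G=A_k+\hat A_{-k}$ and $\hat\xi_{-k}=\hat b_{-k}-\hat A_{-k}\theta$. Then

$$
\hat\theta^k-\theta^\circ=(G^{-1}-A^{-1})\xi_k+\big(G^{-1}\hat\xi_{-k}-A^{-1}\xi_{-k}\big).
$$

The vector $\xi_k$ is centered, has covariance $A_k\succ0$, and is independent of the other quantities on the right. The two terms are thus orthogonal, and both tend to zero in mean square. The first gives $G\to A$ in probability. The second then gives $\hat\xi_{-k}-\xi_{-k}\to0$ in probability.

Sum these conclusions over $k$ and divide by $K-1$. The equilibrium totals satisfy $\hat A\to A$ and $(\hat b-\hat A\theta)-(b-A\theta)\to0$ in probability. The law of $b-A\theta$ does not depend on $p$, so

$$
\hat\theta-\theta^\circ=\hat A^{-1}(\hat b-\hat A\theta)-A^{-1}(b-A\theta)\to0
$$

in probability. $\square$

## Appendix C. Proofs for Section 5

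### C.1 Proof of Theorem 5.1

By anonymity all payments have the same variance, which we may assume finite. Fix $K$ claims equal to $mI$, and put $x_j=\hat b_j/m$. By translation invariance, payments are functions of the vectors $e_j=x_j-Z$.

For a symmetric $K\times K$ matrix $\Gamma$ near $\Gamma_0=I/m$, let the errors $(x_j-\theta)_j$ be centered Gaussian with covariance $\Gamma\otimes I_d$. Then $(e_j)_j$ has covariance $\Psi\otimes I_d$, where $\Psi=\Gamma+\mathbf 1\mathbf 1^\top/n_{\rm val}$. Let $F_i(\Gamma)$ be the resulting mean of $\phi_i$.

**Step 1: Derivatives are covariances.** The Gaussian likelihood ratio is differentiable in mean square at $\Gamma_0$. So $F_i$ is finite nearby, and for symmetric $E$,

$$
DF_i(\Gamma_0)[E]=\tfrac12\operatorname{Cov}\Big(\phi_i,\ \sum_{j,l}(\Psi^{-1}E\Psi^{-1})_{jl}\,e_j^\top e_l\Big),\tag{9}
$$

with $\Psi$ and the covariance evaluated at $\Gamma_0$. As $E$ varies, the sum ranges over all linear combinations of the $e_j^\top e_l$.

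**Step 2: Incentives determine the derivatives.** Let $\Gamma$ differ from $\Gamma_0$ only in a principal block $\Gamma_{TT}$, and put $\mu=\mathbf 1^\top\Gamma_{TT}^{-1}\mathbf 1$. By Cauchy–Schwarz, $\Gamma_{TT}-\mathbf 1\mathbf 1^\top/\mu\succeq0$. One agent with information $\mu I$ can therefore produce the reports indexed by $T$, by adding Gaussian noise to copies of its estimate. Theorem 4.2(i) and manipulation-proofness give

$$
\sum_{i\in T}F_i(\Gamma)\le\frac{B\mu}{\mu+(K-|T|)m},
$$

with equality at $\Gamma_0$. The two sides thus have equal derivatives at $\Gamma_0$ in every direction supported on $T\times T$. The same holds for mechanism (6), whose payments we denote by $\phi_i^*$.

Let $D_i^{jl}$ be the derivative of the mean of $\phi_i-\phi_i^*$ with respect to the symmetric entry $(j,l)$ of $\Gamma$. We have shown that

$$
\sum_{i\in T}D_i^{jl}=0\quad\text{for every }T\supseteq\{j,l\}.
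$$

Comparing $T=\{j,l\}$ with $T=\{i,j,l\}$ gives $D_i^{jl}=0$ for $i\notin\{j,l\}$. Taking $T=\{j\}$ gives $D_j^{jj}=0$. For $j\ne l$, the numbers $D_j^{jl}$ and $D_l^{jl}$ sum to zero and are equal by anonymity. So all these derivatives vanish.

**Step 3: Projection.** By (9), $\phi_i-\phi_i^*$ is uncorrelated with every $e_j^\top e_l$. With $\bar e$ the average of the $e_j$,

$$
\phi_i^*=\frac BK-\frac{Bm}{d}(e_i-\bar e)^\top\bar e .
$$

Hence $\operatorname{Var}\phi_i=\operatorname{Var}\phi_i^*+\operatorname{Var}(\phi_i-\phi_i^*)$.

The vectors $e_i-\bar e$ and $\bar e$ are independent centered Gaussians, with covariances $\frac{K-1}{Km}I$ and $\big(\frac1{Km}+\frac1{n_{\rm val}}\big)I$. So $\operatorname{Var}\phi_i^*$ equals the stated bound. Both payments have mean $B/K$, which gives the equality case. $\square$

### C.2 Proof of Proposition 5.2

Write $x_k=b_k/m$. Agent 1 opens $N$ identities, each claiming $mI$. Their estimates are drawn independently and uniformly from the ball $\mathcal B$ of radius $R$ around $x_1$.

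Fix an honest agent $j$. Condition on $\theta$, $Z$, $Z'$, $x_1$ and the other honest reports. If $x_j$ were also uniform on $\mathcal B$, it would be one of $N+1$ exchangeable identities. Payments are nonnegative and sum to $B$, so its expected payment would be at most $B/(N+1)$.

The actual density of $x_j$ is at most $(m/2\pi)^{d/2}$. Therefore

$$
\mathbb E_\theta\phi_j\le(m/2\pi)^{d/2}\operatorname{vol}(\mathcal B)\frac{B}{N+1}+B\,\mathbb P(\|x_j-x_1\|>R).
$$

The right side does not depend on $\theta$. Choose $R$, and then $N$, to make it at most $\delta B/(K-1)$. Agent 1 receives the rest of the prize. $\square$

## Appendix D. Proof of Theorem 6.2

We use the Hájek–Le Cam local asymptotic minimax theorem (van der Vaart and Wellner 1996, Theorem 3.11.5) in the following form. In a locally asymptotically normal sequence of experiments with information $J\succ0$, any possibly randomized estimators $\hat h_n$ of the local parameter satisfy, for every $Q\succeq0$,

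$$
\sup_{H\text{ finite}}\ \liminf_n\ \max_{h\in H}\ \mathbb E_h\big[(\hat h_n-h)^\top Q(\hat h_n-h)\big]\ge\operatorname{tr}(QJ^{-1}).\tag{10}
$$

If $T$ contains all agents, its payment is at most $B$, with equality under honest reporting. Otherwise put $J_0=J-J_T\succ0$. Fix $h$, write $\theta=\theta_{n,h}$, and rescale the reports:

$$
L_n=\sum_{k\notin T}J_{k,n},\qquad
\eta_n=\sum_{k\notin T}J_{k,n}\sqrt n(\tilde\theta_{k,n}-\theta),\qquad
W=\frac{\hat A_T}n,\qquad
\eta'=\frac{\hat b_T-\hat A_T\theta}{\sqrt n}.
$$

Then $u:=\sqrt n(\hat\theta-\theta)=(L_n+W)^{-1}(\eta_n+\eta')$. Let $\beta_n=\sqrt n(\mathbb EZ-\theta)$, which tends to zero. After averaging over $Z$, the honest agents receive $B\psi/d$ in total, where

$$
\psi=\operatorname{tr}\big(L_n(L_n+W)^{-1}\big)+(\eta_n-L_nu)^\top(\beta_n-u).
$$

**Step 1: A uniform approximation.** By Skorokhod representation and uniform integrability, we can couple $(L_n,\eta_n)$ with $\eta\sim N(0,J_0)$ so that $\mathbb E\|\eta_n-\eta\|^2\to0$. The coupling can be taken independent of the coalition's report. The matrices $L_n$ are bounded and converge in probability, so

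$$
\mathbb E\big[\|L_n-J_0\|^2(1+\|\eta\|^2)\big]\to0.
$$

Put $\tilde u=(J_0+W)^{-1}(\eta+\eta')$. Then

$$
u-\tilde u=(L_n+W)^{-1}\big[(\eta_n-\eta)-(L_n-J_0)\tilde u\big],
$$

and both inverses are bounded uniformly over $W\succeq0$.

Condition on the coalition's report, and let $\rho$ be the conditional mean of $\tilde u^\top J_0\tilde u$. We have $\tilde u=a+(J_0+W)^{-1}\eta$ for a fixed vector $a$ with $a^\top J_0a\le\rho$. So the conditional mean of $\|u-\tilde u\|^2$ is $o(1)(1+\rho)$, uniformly over reports.

Replace $(L_n,\eta_n,u,\beta_n)$ in $\psi$ by $(J_0,\eta,\tilde u,0)$. The trace term changes by $O(\|L_n-J_0\|)$, uniformly in $W$. By Cauchy–Schwarz, the conditional mean of the other term changes by $o(1)(1+\rho)$. After the replacement, the conditional mean of $\psi$ is exactly $\rho$, as in Theorem 4.5(i). Therefore

$$
\mathbb E\psi=(1+o(1))\,\mathbb E[\tilde u^\top J_0\tilde u]+o(1).\tag{11}
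$$

**Step 2: The coalition's payment.** Let $V=J_0h+\eta\sim N(J_0h,J_0)$. Then

$$
h+\tilde u=(J_0+W)^{-1}\Big(V+\frac{\hat b_T-\hat A_T\theta_0}{\sqrt n}\Big).
$$

This is an estimator of $h$ based on the coalition's data and the independent observation $V$. That experiment is locally asymptotically normal with information $J_T+J_0=J$.

Apply (10) with $Q=J_0$, and use (11) at the finitely many points of $H$. The coalition's expected payment is $B-\frac Bd\mathbb E\psi$, and $d-\operatorname{tr}(J_0J^{-1})=\operatorname{tr}(J_TJ^{-1})$. This proves the upper bound.

**Step 3: Honest payments.** For $K\ge2$, let all agents be honest and take $T$ to be everyone except $k$. Then $\tilde u$ converges in law to $N(0,J^{-1})$ with uniformly integrable squared norm. By (11), $\mathbb E\phi_k\to B\operatorname{tr}(J_kJ^{-1})/d$. $\square$
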